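\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}_+}
\newcommand{\g}{\mathrm{g}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\rms}[1]{{\vert\kern-0.25ex\vert\kern-0.25ex\vert #1\vert\kern-0.25ex\vert\kern-0.25ex\vert}}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A dimension-free a posteriori characterization\\ of inexact proximal operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

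\begin{abstract}
A smooth mapping is the proximal operator of a possibly non-convex penalty exactly when its Jacobian is symmetric positive semidefinite everywhere. For a learned mapping, this condition is checked only on samples. We prove that samples are enough, in any dimension, when they are Gaussian or are noisy observations of a strongly log-concave signal. For Gaussian samples of variance $\sigma^2$, an $L$-Lipschitz mapping whose Jacobian is at distance $\Delta$ from the positive semidefinite cone is within $12\sigma L^{3/4}\Delta^{1/4}$ of a proximal operator. Both distances are root mean squares per coordinate, and a converse holds for the smoothed Jacobian. Given $L$, the distance to the set of proximal operators can therefore be certified without ground truth, by a number of Jacobian--vector products that does not depend on the dimension. As a second consequence, convexity of a subset of $\RR^N$ under the Gaussian measure can be tested, adaptively and with two-sided error, using $\poly(N,1/\epsilon)$ membership queries.
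\end{abstract}

\section{Introduction}
Proximal operators can be recognized without knowing their penalty. Moreau \cite{moreau} showed this for convex penalties, and Gribonval and Nikolova \cite{gn} for arbitrary ones. In particular, a $C^1$ mapping of $\RR^N$ is a proximal operator if and only if its Jacobian lies, at every point, in the cone $\Sp$ of symmetric positive semidefinite matrices. This paper proves an approximate version of this criterion, in which ``at every point'' is replaced by ``on average over samples''.

\paragraph{Context of the paper.}
Plug-and-play methods replace the proximal step of a splitting algorithm by a learned denoiser $\g$. Lauga and Vaiter \cite{lv} compare six senses in which $\g$ can approximate a proximal operator with precision $\epsilon$. Each refers to a true penalty, which is unknown when $\g$ is learned, and they close by asking whether the error can be estimated \emph{a posteriori}.

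A procedure that sees only $\g$ cannot know which penalty was intended. It can hope to bound the smallest error compatible with $\g$, which is the distance from $\g$ to the set of all proximal operators. In practice one inspects or penalizes the Jacobian of $\g$ on noisy data \cite{rs,prtw,hlp}. For instance, Hurault, Leclaire and Papadakis \cite{hlp} take $\g=\Id-\nabla h$ and penalize the samples at which $\Vert\nabla^2h\Vert_{op}$ is not below $1$.

In high dimension there is a reason to distrust this practice. The exact criterion is proved by integrating the Jacobian along segments. But a standard Gaussian sample lies near the sphere of radius $\sqrt N$, and the midpoint of two samples has norm about $\sqrt{N/2}$. It lies in a region of exponentially small probability, where the Jacobian is never inspected. So we ask: \emph{does the Jacobian on samples control the distance to a proximal operator, uniformly in the dimension?}

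\paragraph{Related works.}
Proximality or contractivity can be imposed through the architecture \cite{fbs,sn}, but this does not assess a given unconstrained network. In fixed dimension, passing from a Jacobian that is close on average to a set of matrices to a nearby exact solution is the subject of rigidity and truncation theorems \cite{fjm,muller}. These do not provide constants uniform in $N$. A dimension-free inequality of this kind is known for coordinatewise monotonicity of scalar functions \cite{fp}.

For gradient mappings, the question is one of testing convexity. Testing high-dimensional convex sets goes back to Rademacher and Vempala \cite{rv}. Under the Gaussian measure, the best upper bounds we know come from learning: $2^{\tilde O(\sqrt N)}$ samples for sets at constant accuracy \cite{kos,cfss}, and $N^{O(1/\epsilon^2)}$ samples for $1$-Lipschitz functions \cite{fmmn}. For sets, exponentially many random samples are needed \cite{cfss}. With membership queries, the lower bounds of \cite{cdnsw} are polynomial, except for tolerant testing.

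Our proof uses Brenier's theorem \cite{brenier} and Caffarelli's contraction theorem \cite{caffarelli}. The latter is applied to a Gaussian convolution, as in \cite{valdimarsson}. The comparison of a trace with a determinant after integration by parts comes from the transport proofs of Gaussian inequalities \cite{talagrand,cordero}. Lemma \ref{lm:entropy} is close in spirit to Efroimovich's inequality \cite{efroimovich}.

\paragraph{Contributions.}
Let $Y=X+\sigma Z$ be the input of the denoiser, where $Z$ is a standard Gaussian vector independent of the signal $X$. We compare a global quantity with a local one.

\begin{definition}\label{def:error}
The \textbf{proximal error} of $\g:\RR^N\to\RR^N$ is
\[
d(\g)=\inf_p\Big(\frac1N\,\EE\Vert \g(Y)-p(Y)\Vert^2\Big)^{1/2},
\]
where $p:\RR^N\to\RR^N$ ranges over the proximal operators of all penalties.
\end{definition}
This is the best precision for which $\g$ is an approximation of type (a) in the sense of \cite{lv}, with the uniform norm replaced by a mean square.

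\begin{definition}\label{def:defect}
The \textbf{Jacobian defect} of a Lipschitz mapping $\g$ is
\[
\Delta(\g)=\Big(\frac1N\,\EE\,\dist\big(D\g(Y),\Sp\big)^2\Big)^{1/2}.
\]
For $0<\eta<1$, the \textbf{smoothed defect} $\Delta_\eta(\g)$ is defined in the same way, with $\g$ replaced by $\g_\eta(w)=\EE\,\g(w+\eta\sigma Z)$ and $Y$ replaced by $X+\sigma\sqrt{1-\eta^2}\,Z$.
\end{definition}

Our main result, Theorem \ref{th:main}, applies when $\g$ is $L$-Lipschitz and $X$ is constant or strongly log-concave. It bounds $d(\g)$ above and below in terms of $\Delta_\eta(\g)$, with no dependence on $N$. For a constant $X$ it gives
\begin{equation}\label{eq:intro}
d(\g)\le 12\,\sigma L^{3/4}\Delta(\g)^{1/4}.
\end{equation}
The proof never follows a segment. We rearrange $\g$ into the gradient of a convex function by optimal transport, and show through an entropy estimate that the rearrangement hardly moves the samples.

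Table \ref{tab:summary} lists the algorithmic consequences. Appendix \ref{app} shows that neither the assumption on $X$ nor the dependence on $L$ can be dropped, and that the exponent $1/4$ cannot be raised above $4/5$. We certify that $\g$ is close to a proximal operator. We do not certify that this operator is nonexpansive.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|}\hline
\textbf{Task} & \textbf{Queries} & \textbf{Number} & \textbf{Result}\\ \hline
Certify $d(\g)\le\epsilon L\sigma$ & Jacobian--vector products & $O(\epsilon^{-12})$ & Th.~\ref{th:certificate}\\ \hline
Test convexity, $1$-Lipschitz function & values & $\poly(N,1/\epsilon)$ & Th.~\ref{th:testing}(a)\\ \hline
Test convexity, set & membership & $\poly(N,1/\epsilon)$ & Th.~\ref{th:testing}(b)\\ \hline
\end{tabular}
\caption{\label{tab:summary}Consequences for Gaussian inputs, at constant confidence. In the first row $\g$ is $L$-Lipschitz, and every exact proximal operator receives the certificate.}
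\end{table}

\paragraph{Notations.}
$D\g$ is the Jacobian, which exists almost everywhere for Lipschitz $\g$. Distances between matrices are taken in the Frobenius norm $\Vert\cdot\Vert_F$, and $\Pi$ is the projection onto $\Sp$. For a random vector $\xi$ we write $\rms{\xi}=(\EE\Vert\xi\Vert^2/N)^{1/2}$, and $\h(\xi)$ is its differential entropy. The standard Gaussian measure is $\gamma$. The vectors $Z,Z_1,Z_2$ have law $\gamma$ and are independent of each other and of the other variables. We write $\poly(\cdot)$ for a quantity bounded by a universal polynomial in its arguments.

\section{Background}
This section collects the known results on which the proofs rely.

\subsection{Proximal operators}
A mapping $p$ is a proximal operator of $\phi:\RR^N\to\RR\cup\{+\infty\}$ if $p(y)$ minimizes $\phi+\frac12\Vert\cdot-y\Vert^2$ for every $y$.

\begin{theorem}[{\cite[Theorem 1]{gn}}]\label{th:gn}
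A mapping $p:\RR^N\to\RR^N$ is a proximal operator if and only if there is a convex $\psi:\RR^N\to\RR$ with $p(y)\in\partial\psi(y)$ for all $y$.
\end{theorem}
Since $Y$ has a density, $d(\g)$ is the infimum of $\rms{\g(Y)-\nabla\psi(Y)}$ over finite convex functions $\psi$. If $\nabla\psi$ is $\Lambda$-Lipschitz, it is the proximal operator of $\psi^*-\frac12\Vert\cdot\Vert^2$, which is $(1-1/\Lambda)$-weakly convex.

\subsection{Log-concavity and entropy}
We call a random vector \emph{strongly log-concave with scale $s_0>0$} if it has a density $e^{-V}$ such that $V-\Vert\cdot\Vert^2/(2s_0^2)$ is convex. The value $+\infty$ is allowed for $V$. A constant vector has scale $s_0=0$. We use the following standard facts; see \cite{bl} for the two that involve log-concavity.

\begin{enumerate}[label=(F\arabic*)]
\item If $\EE\Vert\xi\Vert^2<\infty$ and $r>0$, then $\xi+rZ$ has finite entropy and a smooth positive density $e^{-V}$ with $\nabla^2V\preceq r^{-2}\Id$. If $\xi$ is strongly log-concave with scale $s_0$, then also $\nabla^2V\succeq(s_0^2+r^2)^{-1}\Id$.
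\item \emph{Poincar\'e inequality.} If $\xi$ is strongly log-concave with scale $r$ and $F$ is a locally Lipschitz vector-valued function, then $\EE\Vert F(\xi)-\EE F(\xi)\Vert^2\le r^2\,\EE\Vert DF(\xi)\Vert_F^2$.
\item \emph{Gibbs inequality.} For every probability density $e^{-V}$, $\h(\xi)\le\EE V(\xi)$. In particular,
\[
\h(\xi)\le\frac N2\log(2\pi r^2)+\frac1{2r^2}\EE\Vert\xi-\EE\xi\Vert^2\qquad(r>0).
\]
\item \emph{Bessel inequality.} For square integrable $F$, $\Vert\EE[F(Z)Z^\top]\Vert_F^2\le\EE\Vert F(Z)\Vert^2$. Hence, if $F$ has polynomial growth, the Jacobian of $w\mapsto\EE F(w+rZ)$ has squared norm at most $r^{-2}\EE\Vert F(w+rZ)\Vert^2$.
\end{enumerate}

\subsection{Optimal transport}
The next statement combines Brenier's theorem \cite{brenier}, Caffarelli's theorem \cite{caffarelli} in the form of \cite[Theorem 1]{cp}, and the change of variables formula of \cite{mccann}. The function $V_1$ need not be convex.

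\begin{theorem}\label{th:ot}
Let $\xi_1,\xi_2$ have finite second moments and smooth positive densities $e^{-V_1},e^{-V_2}$, with $\nabla^2V_1\preceq r_1^{-2}\Id$ and $\nabla^2V_2\succeq r_2^{-2}\Id$. There is a convex function $u$ such that $S=\nabla u$ is $(r_2/r_1)$-Lipschitz and $S(\xi_1)$ has the law of $\xi_2$. Almost everywhere, $DS$ is symmetric positive definite and $e^{-V_1}=e^{-V_2\circ S}\det DS$. In particular, when both entropies are finite,
\[
\EE\log\det DS(\xi_1)=\h(\xi_2)-\h(\xi_1).
\]
\end{theorem}

\section{Characterization by the Jacobian on samples}
Throughout this section we work under the following assumption.

\begin{assumption}\label{ass}
The mapping $\g:\RR^N\to\RR^N$ is $L$-Lipschitz, with $L>0$. The input is $Y=X+\sigma Z$, where $\sigma>0$ and $X$ is strongly log-concave with scale $s_0\ge0$. We set $s=(s_0^2+\sigma^2)^{1/2}$ and $\kappa=s/\sigma$.
\end{assumption}

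\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, for every $\eta\in(0,1/2]$,
\begin{equation}\label{eq:main}
\eta\sigma\,\Delta_\eta(\g)\;\le\;d(\g)\;\le\;6s\Big(L\eta+\frac{\sqrt\kappa\,\Delta_\eta(\g)}{\eta^3}\Big).
\end{equation}
Moreover,
\begin{equation}\label{eq:holder}
d(\g)\le12\,s\,\kappa^{1/8}L^{3/4}\Delta(\g)^{1/4}.
\end{equation}
\end{theorem}

Thus, along any sequence of mappings in arbitrary dimensions with fixed $L,\sigma,s$, the proximal error tends to $0$ if and only if $\Delta_\eta$ tends to $0$ for every $\eta\in(0,1/2]$.

Here is the idea, for $Y$ standard Gaussian. Let $S$ be the optimal transport map from the law of $\g(Y)$ back to $\gamma$. Then $S\circ\g$ preserves $\gamma$, so the logarithm of its Jacobian determinant should be nonnegative on average. Where $D\g$ is positive definite, this Jacobian is a product of two positive definite matrices and has positive eigenvalues. Its trace should then be at least $N$ on average. Integration by parts identifies this average with $\EE\langle Y,S(\g(Y))\rangle$, which forces $S(\g(Y))=Y$. So $\g$ inverts the gradient of a convex function, and is one itself.

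The difficulty is that $DS$ may be very large where $D\g\notin\Sp$. We add noise to $\g(Y)$, so that Theorem \ref{th:ot} bounds $DS$. Lemma \ref{lm:entropy} controls the entropy added by this noise, and Lemma \ref{lm:trace} controls the effect of the defect on the trace.

\paragraph{Normalization.}
After translating and replacing $\g$ by $\g(\sigma\,\cdot)/(L\sigma)$, we may assume until the end of Section \ref{sec:quality} that $\EE X=0$, $\sigma=L=1$ and $s=\kappa\ge1$. Fix $\eta\in(0,1/2]$, write $\delta=\Delta_\eta(\g)$, and set
\[
W=X+\sqrt{1-\eta^2}\,Z,\qquad f=\g_\eta+\eta\,\Id,\qquad P=f(W)+\eta^5Z_1.
\]
By (F1), $W$ has a density $e^{-V}$ with $s^{-2}\Id\preceq\nabla^2V\preceq\frac43\Id$. Since $\EE V(W)=\h(W)$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\EE V(W+rZ_2)\le\h(W)+\tfrac23Nr^2\qquad(r>0).
\end{equation}
We split the Jacobian of $f$ as $Df(W)=A+R$, where
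\begin{equation}\label{eq:split}
A=\Pi\big(D\g_\eta(W)\big)+\eta\,\Id\succeq\eta\,\Id,\qquad\EE\Vert R\Vert_F^2=N\delta^2.
\end{equation}

\subsection{Entropy of the output}
\begin{lemma}\label{lm:entropy}
We have
\[
\h(P)\le\h(W)+\EE\log\det A+N\Big(3\eta^2+\frac\delta\eta+\frac{\delta^2}{\eta^2}\Big).
\]
\end{lemma}
\begin{proof}
We condition on $T=W+\eta^3Z_2$, which locates $W$ at a scale where $A$ is nearly constant. The vectors $P$ and $T$ are independent given $W$, so their mutual information is at most that of $W$ and $T$. With (F3) and \eqref{eq:taylor}, this gives
\begin{equation}\label{eq:dp}
\h(P)-\h(P\mid T)\le\h(T)-\frac N2\log(2\pi e\eta^6)\le\h(W)+\frac23N\eta^6-\frac N2\log(2\pi e\eta^6).
\end{equation}

Given $T$, the vector $W$ is strongly log-concave with scale $\eta^3$. By (F4) applied to $D\g$, the sum of the squares of all second derivatives of $\g_\eta$ is at most $N/\eta^2$ at every point. By (F2), the total conditional variance of $D\g_\eta(W)$ is at most $N\eta^4$. As $\Pi$ is nonexpansive, the matrix $\bar A=\EE[A\mid T]\succeq\eta\,\Id$ satisfies
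\begin{equation}\label{eq:var}
\EE\Vert A-\bar A\Vert_F^2\le N\eta^4.
\end{equation}

Let $M=\bar A^{-1}$, so that $\Vert M\Vert_{op}\le1/\eta$. By (F2) again, the total conditional variance of $MP$ is at most
\[
\eta^6\,\EE\big[\Vert M(A+R)\Vert_F^2\mid T\big]+\eta^{10}\Vert M\Vert_F^2.
\]
We have $\h(P\mid T)=\h(MP\mid T)+\EE\log\det\bar A$. Applying (F3) conditionally, with $r=\eta^3$, yields
\begin{equation}\label{eq:cond}
\h(P\mid T)\le\frac N2\log(2\pi e\eta^6)+\EE\log\det\bar A+\frac12\Big(\EE\Vert M(A+R)\Vert_F^2-N\Big)+\frac{N\eta^2}2.
\end{equation}

Now $M(A+R)=\Id+M(A-\bar A)+MR$, and $\EE\tr(M(A-\bar A))=0$. By \eqref{eq:split} and \eqref{eq:var},
\begin{align*}
\frac12\Big(\EE\Vert M(A+R)\Vert_F^2-N\Big)
&\le\EE\tr(MR)+\EE\Vert M(A-\bar A)\Vert_F^2+\EE\Vert MR\Vert_F^2\\
&\le N\Big(\frac\delta\eta+\eta^2+\frac{\delta^2}{\eta^2}\Big).
\end{align*}
On the matrices $\succeq\eta\,\Id$, the second derivative of $\log\det$ in a symmetric direction $B$ is at least $-\Vert B\Vert_F^2/\eta^2$. Expanding at $\bar A$ and using \eqref{eq:var}, we get
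\[
\EE\log\det\bar A\le\EE\log\det A+N\eta^2/2.
\]
Insert these two bounds in \eqref{eq:cond}, add \eqref{eq:dp}, and use $\frac23\eta^6\le\eta^2$.
\end{proof}

\subsection{A perturbed trace--determinant inequality}
\begin{lemma}\label{lm:trace}
Let $H,A$ be symmetric $N\times N$ matrices with $0\prec H\preceq K\,\Id$ and $A\succeq\eta\,\Id$. For every matrix $R$,
\[
N-\tr\big(H(A+R)\big)\le-\log\det H-\log\det A+\frac{2\sqrt N}\eta\Vert R\Vert_F+\frac{2K}\eta\Vert R\Vert_F^2.
\]
\end{lemma}
\begin{proof}
Let $h_i$ and $b_i$ be the eigenvalues of $H$ and of $H^{1/2}AH^{1/2}$, in increasing order. Since $H^{1/2}AH^{1/2}\succeq\eta H$, we have $h_i\le b_i/\eta$. Consider the sum of nonnegative terms
\[
\Sigma=\sum_i(b_i-1-\log b_i)=\tr(HA)-N-\log\det H-\log\det A.
\]
If $b_i\le2$, then $h_i^2\le4/\eta^2$. If $b_i>2$, then $b_i\le7(b_i-1-\log b_i)$, and we use $h_i^2\le Kb_i/\eta$. Therefore $\Vert H\Vert_F^2\le4N/\eta^2+7K\Sigma/\eta$, and
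\[
-\tr(HR)\le\Big(\frac{2\sqrt N}\eta+\sqrt{\frac{7K\Sigma}\eta}\Big)\Vert R\Vert_F
\le\frac{2\sqrt N}\eta\Vert R\Vert_F+\Sigma+\frac{7K}{4\eta}\Vert R\Vert_F^2.
\]
Adding $N-\tr(HA)=-\Sigma-\log\det H-\log\det A$ gives the claim.
\end{proof}

\subsection{Quality of the approximation}\label{sec:quality}
\begin{proof}[Proof of Theorem \ref{th:main}]
\emph{Upper bound in \eqref{eq:main}.} By (F1), Theorem \ref{th:ot} applies to $\xi_1=P$ and $\xi_2=Y$, with $r_1=\eta^5$ and $r_2=s$. Let $S=\nabla u$ be the resulting map, and set
\[
Y'=S(P),\qquad H=DS(P),\qquad K=s\eta^{-5}.
\]
Then $Y'$ has the law of $Y$, which is also the law of $W+\eta Z_2$. In particular $\h(Y)\ge\h(W)$, so
\begin{equation}\label{eq:logdet}
0\prec H\preceq K\,\Id\quad\text{almost surely},\qquad-\EE\log\det H\le\h(P)-\h(W).
\end{equation}

The mapping $\Phi(w)=\EE\,S(f(w)+\eta^5Z_1)$ is smooth and Lipschitz. It satisfies $\Phi(W)=\EE[Y'\mid W]$ and $D\Phi(W)=\EE[H\mid W]\,Df(W)$. Integration by parts against $e^{-V}$ gives
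\[
\EE\langle\nabla V(W),Y'-W\rangle=\EE\tr\big(H(A+R)\big)-N.
\]
Strong convexity of $V$ and \eqref{eq:taylor} then yield
\begin{align*}
\frac1{2s^2}\EE\Vert Y'-W\Vert^2&\le\EE V(Y')-\EE V(W)-\EE\langle\nabla V(W),Y'-W\rangle\\
&\le\frac23N\eta^2+N-\EE\tr\big(H(A+R)\big).
\end{align*}
Apply Lemma \ref{lm:trace}, then \eqref{eq:logdet}, then Lemma \ref{lm:entropy}. The terms $\EE\log\det A$ cancel, and we are left with
\[
\frac{\rms{Y'-W}^2}{2s^2}\le4\eta^2+\frac{3\delta}\eta+\frac{\delta^2}{\eta^2}+\frac{2s\delta^2}{\eta^6}.
\]
Put $\omega=\sqrt s\,\delta/\eta^3$. Since $\delta\le\eta^3\omega$, the right-hand side is at most $4(\eta+\omega)^2$. Hence $\rms{Y'-W}\le3s(\eta+\omega)$.

Let $\psi=u^*$. We have $P\in\partial\psi(Y')$, and $Y'$ has a positive density. So the convex function $\psi$ is finite almost everywhere, hence everywhere, and $P=\nabla\psi(Y')$ almost surely. Also $\Vert\g_\eta-\g\Vert\le\eta\sqrt N$ pointwise, and $\rms{W}\le s$ by (F2). Consequently
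\begin{align*}
d(\g)\le\rms{P-\g(Y')}&\le\rms{\g(W)-\g(Y')}+\rms{\g_\eta(W)-\g(W)}+\eta\rms{W}+\eta^5\\
&\le3s(\eta+\omega)+\eta+\eta s+\eta^5\le6s(\eta+\omega).
\end{align*}

\emph{Lower bound in \eqref{eq:main}.} Let $\psi$ be convex with $\rms{\g(Y)-\nabla\psi(Y)}<\infty$. For almost every $w$, the vector $\nabla\psi(w+\eta Z_1)$ is square integrable. For such $w$, the matrix
\[
J(w)=\eta^{-1}\EE\big[\nabla\psi(w+\eta Z_1)Z_1^\top\big]
\]
belongs to $\Sp$. Indeed, the distributional Hessian of $\psi$ is an $\Sp$-valued measure. Testing it against smooth truncations of the Gaussian density gives matrices of $\Sp$ that converge to $J(w)$. The same formula with $\g$ in place of $\nabla\psi$ gives $D\g_\eta(w)$. By (F4),
\[
\dist\big(D\g_\eta(w),\Sp\big)^2\le\eta^{-2}\,\EE\Vert(\g-\nabla\psi)(w+\eta Z_1)\Vert^2.
\]
Integrating over the law of $W$ and minimizing over $\psi$ gives $\eta\delta\le d(\g)$.

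\emph{Proof of \eqref{eq:holder}.} The function $\dist(\cdot,\Sp)^2$ is convex, so $\Delta_\eta(\g)\le\Delta(\g)$ by Jensen's inequality. If $\Delta(\g)=0$, let $\eta\to0$ in \eqref{eq:main}. Otherwise define $\eta$ by $\eta^4=\sqrt\kappa\,\Delta(\g)$. If $\eta\le1/2$, then \eqref{eq:main} gives $d(\g)\le12s\eta$. If $\eta>1/2$, the constant mapping $\g(0)$ is a proximal operator and gives $d(\g)\le s\le12s\eta$. Undoing the normalization completes the proof.
\end{proof}

\subsection{Lipschitz continuity of the approximation}
The framework of \cite{lv} requires a $\rho$-weakly convex penalty with $\rho<1$. The nearby proximal operator can be chosen in this class. The proof adapts the extension formula of \cite{alm}.

\begin{proposition}\label{prop:lip}
Under Assumption \ref{ass}, let $0<m\le L$ and $\Lambda=12L^2/m$. There is a proper, l.s.c., $(1-1/\Lambda)$-weakly convex $\phi$ such that $\prox_\phi$ is $\Lambda$-Lipschitz and
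\[
\rms{\g(Y)-\prox_\phi(Y)}\le4d(\g)+2ms.
\]
\end{proposition}
\begin{proof}
We may assume $\EE Y=0$. Choose a convex $\psi_0$ with $\rms{\g(Y)-\nabla\psi_0(Y)}\le d(\g)+ms/4$, and set $U=\psi_0+\frac m2\Vert\cdot\Vert^2$. At each point $y$ where $U$ is differentiable, let $e_y=\Vert\nabla U(y)-\g(y)-my\Vert$, and define
\[
\ell_y(z)=U(y)+\langle\nabla U(y),z-y\rangle-\frac{3e_y^2}{2\Lambda},\qquad
q_y(z)=\ell_y(z)+\frac\Lambda2\Vert z-y\Vert^2+\frac{3e_y^2}\Lambda.
\]
Since $\g+m\,\Id$ is $2L$-Lipschitz,
\[
\Vert\nabla U(y)-\nabla U(y')\Vert^2\le12L^2\Vert y-y'\Vert^2+3e_y^2+3e_{y'}^2.
\]
Together with the strong convexity of $U$, this gives
\[
\min_z\,(q_y-\ell_{y'})(z)\ge\frac m2\Vert y-y'\Vert^2-\frac{\Vert\nabla U(y)-\nabla U(y')\Vert^2}{2\Lambda}+\frac{3(e_y^2+e_{y'}^2)}{2\Lambda}\ge0.
\]
So $\psi=(\sup_yq_y^*)^*$ satisfies $\ell_y\le\psi\le q_y$ for every such $y$. Its conjugate is $1/\Lambda$-strongly convex, so $\nabla\psi$ is $\Lambda$-Lipschitz. The function $\psi-\ell_y$ is nonnegative, is $\Lambda$-smooth, and is at most $3e_y^2/\Lambda$ at $y$. Hence $\Vert\nabla\psi(y)-\nabla U(y)\Vert^2\le6e_y^2$, and
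\[
\Vert\nabla\psi(y)-\g(y)\Vert\le4e_y+m\Vert y\Vert.
\]
Take $\phi=\psi^*-\frac12\Vert\cdot\Vert^2$ and use $\rms{Y}\le s$.
\end{proof}

\section{A posteriori certification algorithms}
The defect is an average of a local quantity, so it can be sampled. We first use this for learned operators, and then for convexity testing.

\subsection{Certifying a learned operator}
\paragraph{Spectral penalization.}
Let $\g=\Id-\nabla h$ satisfy Assumption \ref{ass}. Suppose that $\Vert\nabla^2h(Y)\Vert_{op}\le1$ with probability at least $1-\beta$, which is what the training loss of \cite{hlp} promotes. On this event $D\g(Y)\in\Sp$, so $\Delta(\g)\le L\sqrt\beta$. By \eqref{eq:holder},
\[
d(\g)\le12Ls\,(\kappa\beta)^{1/8}.
\]
The rate of violations does not have to decrease with the dimension.

\paragraph{A certificate from Jacobian--vector products.}
Suppose that we can sample $Y$ and compute the products $D\g(y)v$ and $D\g(y)^\top v$. For $k\ge1$, let $q_k$ be a polynomial of degree at most $k$ with $|q_k(t)-\min(t,0)|\le L/k$ on $[-L,L]$. Truncating the Chebyshev series of $|t|$ provides one.

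Draw independently $n$ copies $Y_i$ of $Y$ and $n$ uniform unit vectors $v_i$. Let $J_i^+$ and $J_i^-$ be the symmetric and antisymmetric parts of $D\g(Y_i)$. As in randomized trace estimation \cite{hutchinson}, set
\[
\xi_i=\Vert J_i^-v_i\Vert^2+\Vert q_k(J_i^+)v_i\Vert^2,\qquad\widehat\Delta^2=\frac1n\sum_{i=1}^n\xi_i.
\]
This takes at most $2nk$ products.

\begin{theorem}\label{th:certificate}
Under Assumption \ref{ass}, for every $t>0$, with probability at least $1-e^{-t}$,
\[
d(\g)\le12\,Ls\,\kappa^{1/8}\Big(\frac{\widehat\Delta}L+\frac1k+\sqrt{\frac{10t}n}\Big)^{1/4}.
\]
If $\g$ is a proximal operator, then $\widehat\Delta\le L/k$ almost surely. In that case, for $0<\epsilon<1$ and $t\ge1$, the right-hand side can be made at most $\epsilon Ls$ with $O(\kappa^{3/2}\epsilon^{-12}t)$ products.
\end{theorem}
\begin{proof}
For any matrix $J$, we have $\dist(J,\Sp)^2=\Vert J^-\Vert_F^2+\Vert\min(J^+,0)\Vert_F^2$, where the minimum acts on eigenvalues. Let $a^2=\EE\xi_1$. Since $\EE v_1v_1^\top=\Id/N$, the triangle inequality gives $|a-\Delta(\g)|\le L/k$.

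We have $0\le\xi_1\le5L^2$, so $\EE\xi_1^2\le5L^2a^2$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\EE e^{\lambda(a^2-\xi_1)}\le e^{5\lambda^2L^2a^2/2}$ for all $\lambda\ge0$. By Chernoff's bound, with probability at least $1-e^{-t}$,
\[
a^2\le\widehat\Delta^2+aL\sqrt{10t/n},\qquad\text{and hence}\qquad a\le\widehat\Delta+L\sqrt{10t/n}.
\]
The first claim now follows from \eqref{eq:holder}. If $\g$ is a proximal operator, then $J_i^-=0$ and $J_i^+\succeq0$ almost surely, so $\xi_i\le L^2/k^2$. Take $k$ of order $\sqrt\kappa\,\epsilon^{-4}$ and $n$ of order $\kappa\epsilon^{-8}t$.
\end{proof}

\subsection{Testing convexity}
Gradients of convex functions are proximal operators, so \eqref{eq:intro} is also a local-to-global principle for convexity. Below, $\Vert\cdot\Vert_\gamma$ is the norm of $L^2(\gamma)$.

\begin{theorem}\label{th:testing}
Let $0<\epsilon<1$. Each of the following tasks is solved, with probability at least $2/3$, by a randomized adaptive algorithm making $\poly(N,1/\epsilon)$ queries.
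\begin{enumerate}[label=(\alph*)]
\item Given evaluations of a $1$-Lipschitz $f:\RR^N\to\RR$, accept if $f$ is convex, and reject if $\Vert f-u\Vert_\gamma>\epsilon$ for every convex $u$.
\item Given membership queries to a Borel set $\Omega\subset\RR^N$, accept if $\Omega$ is convex, and reject if $\gamma(\Omega\triangle C)>\epsilon$ for every convex set $C$.
\end{enumerate}
\end{theorem}

Both parts rest on a test for bounded functions.

\begin{lemma}\label{lm:test}
Let $M\ge1$ and $0<\theta<1$. There are a number $\theta'\in(0,\theta/16]$ with $1/\theta'=\poly(N,M,1/\theta)$, and a test making $\poly(N,M,1/\theta)$ evaluations of a Borel function $f:\RR^N\to[-M,M]$, such that, with probability at least $0.9$:
\begin{enumerate}[label=(\roman*)]
\item the test accepts if $\Vert f-u\Vert_\gamma\le\theta'$ for some $M$-Lipschitz convex $u$;
\item the test rejects if $\Vert f-u\Vert_\gamma>\theta$ for every convex $u$.
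\end{enumerate}
\end{lemma}
\begin{proof}
Let $\tau=\theta/(16M\sqrt N)$ and $F(x)=\EE f(\sqrt{1-\tau^2}\,x+\tau Z)$. Then
\begin{equation}\label{eq:hess}
\nabla^2F(x)=\frac{1-\tau^2}{\tau^2}\,\EE\Big[f\big(\sqrt{1-\tau^2}\,x+\tau Z\big)(ZZ^\top-\Id)\Big],
\end{equation}
so $\nabla F$ is Lipschitz with constant $L=2M/\tau^2$. Put $a=\Vert f-F\Vert_\gamma$ and $b=\Delta(\nabla F)$, where the input $Y$ has law $\gamma$. Define $b_0$ by $12\sqrt NL^{3/4}b_0^{1/4}=\theta/4$, and set
\[
\theta'=\min\big(\theta/16,\ \tau^2b_0/\sqrt{8N}\big).
\]

By \eqref{eq:intro} and the Poincar\'e inequality,
\[
\inf_{u\text{ convex}}\Vert f-u\Vert_\gamma\le a+12\sqrt NL^{3/4}b^{1/4}.
\]
In case (ii) we therefore have $a>\theta/2$ or $b>b_0$.

In case (i), let $U$ be the same smoothing of $u$. It is convex, $\Vert F-U\Vert_\gamma\le\theta'$, and $\Vert u-U\Vert_\gamma\le M\tau\sqrt{2N}\le\theta/8$. So $a\le\theta/4$. By \eqref{eq:hess} and the Cauchy--Schwarz inequality, each entry of $\nabla^2(F-U)$ has norm at most $\sqrt2\,\theta'/\tau^2$ in $L^2(\gamma)$. So $b\le\sqrt{2N}\,\theta'/\tau^2\le b_0/2$.

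It remains to estimate $a$ within $\theta/10$ and $b$ within $b_0/5$. They are the quadratic means of $|f-F|\le2M$ and of $N^{-1/2}\dist(\nabla^2F,\Sp)\le L$. By Chebyshev's inequality, empirical quadratic means over polynomially many Gaussian points reach half of these tolerances with probability $0.95$. At each of these points, replace $F$ and \eqref{eq:hess} by Monte Carlo averages, whose terms have polynomially bounded variance. This changes each estimate by at most the quadratic mean of the Monte Carlo errors. By Markov's inequality, polynomially many terms keep this change within the other half of the tolerances with probability $0.95$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:testing}]
Gaussian concentration gives, for $T\ge0$,
\begin{equation}\label{eq:tail}
\EE\big(\Vert Z\Vert-\sqrt N-T\big)_+^2\le2e^{-T^2/2}.
\end{equation}

(a) Clip $f-f(0)$ to $[-M,M]$, where $M=\sqrt N+T$, and apply Lemma \ref{lm:test} with $\theta=\epsilon/2$. Take for $T$ a large universal multiple of $N/\epsilon$. Since $1/\theta'$ is polynomial in $N,T,1/\epsilon$, inequality \eqref{eq:tail} shows that clipping changes the function by at most $\theta'$ in $L^2(\gamma)$. Cases (i) and (ii) of the lemma then give the two claims.

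(b) Every convex set has Gaussian perimeter at most $4N^{1/4}$ \cite{ball}. Its inner and outer parallel sets are convex, so the coarea formula gives, for convex $\Omega$,
\begin{equation}\label{eq:ball}
\gamma\{x:\dist(x,\partial\Omega)\le r\}\le8N^{1/4}r.
\end{equation}
Set
\[
n_0=\lceil3/\epsilon\rceil,\qquad r=\frac1{320\,n_0N^{1/4}},\qquad B=\sqrt{40\,n_0N},\qquad\alpha=\frac r{8B},\qquad\theta=\alpha\sqrt{\epsilon/2}.
\]
Let $M=(B+\sqrt N+T)/r$, and let $\theta'$ be given by Lemma \ref{lm:test}. As in (a), take for $T$ a large universal multiple of $N/\epsilon$, so that $\sqrt2\,r^{-1}e^{-T^2/4}\le\theta'/2$.

\emph{The algorithm.} Draw $n_0$ Gaussian points. If none is in $\Omega$, accept. Otherwise let $x_0$ be the first one in $\Omega$. For $x\in\RR^N$, define $f(x)$ by bisection on $[0,M]$: at the midpoint $\lambda$, keep the lower half if $x_0+(x-x_0)/\lambda\in\Omega$, and the upper half otherwise. Stop when the length is at most $\theta'/2$, and return the upper endpoint. For every Borel $\Omega$ this defines a Borel function, and one evaluation costs $O(\log(M/\theta'))$ queries. Let
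\[
E=\{x\in\Omega:f(x)>1-\alpha\}\cup\{x\notin\Omega:f(x)<1+\alpha\}.
\]
Use $O(1/\epsilon)$ samples to distinguish $\gamma(E)\le\epsilon/4$ from $\gamma(E)>\epsilon/2$ with probability $0.9$. Accept if this test finds $\gamma(E)$ small and the test of Lemma \ref{lm:test} accepts $f$.

\emph{Convex sets are accepted.} Call a point exceptional if it has norm greater than $B$ or lies within $r$ of $\partial\Omega$. By Markov's inequality and \eqref{eq:ball}, the exceptional points have measure at most $1/(20n_0)$. With probability at least $0.95$, none of the first $n_0$ points is exceptional. If the algorithm has not yet accepted, then $\Vert x_0\Vert\le B$ and $\Omega$ contains the ball of radius $r$ about $x_0$. The gauge
\[
u(x)=\inf\{\lambda>0:x_0+(x-x_0)/\lambda\in\Omega\}
\]
is then convex and $1/r$-Lipschitz, with $u(x)\le(\Vert x\Vert+B)/r$. Bisection gives $|f-\min(u,M)|\le\theta'/2$. With \eqref{eq:tail}, we get $\Vert f-u\Vert_\gamma\le\theta'$, so case (i) of the lemma applies.

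Next, $u\le1$ on $\Omega$ and $u\ge1$ outside $\Omega$, so every $x\in E$ satisfies $|u(x)-1|\le2\alpha$. The point $x_0+(x-x_0)/u(x)$ lies on $\partial\Omega$, at distance at most $4\alpha\Vert x-x_0\Vert$ from $x$. If $\Vert x\Vert\le B$, this distance is at most $r$. Hence every point of $E$ is exceptional, and $\gamma(E)\le\epsilon/4$. The algorithm accepts with probability at least $3/4$.

\emph{Far sets are rejected.} Taking $C=\emptyset$ shows that $\gamma(\Omega)>\epsilon$. So $x_0$ is found with probability at least $1-e^{-3}>0.95$. Suppose that $\gamma(E)\le\epsilon/2$ and that $\Vert f-u\Vert_\gamma\le\theta$ for some convex $u$. Then
\[
\Omega\,\triangle\,\{u\le1\}\subset E\cup\{|f-u|\ge\alpha\},
\]
and the right-hand side has measure at most $\epsilon/2+\theta^2/\alpha^2=\epsilon$. This contradicts the assumption on $\Omega$. So, whatever $x_0$ is, one of the two tests rejects with probability at least $0.9$.
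\end{proof}

\section{Conclusion}
For Lipschitz mappings and noisy strongly log-concave inputs, the Jacobian criterion for proximal operators remains valid when it holds only approximately and only on average, with constants independent of the dimension. This answers the a posteriori question of \cite{lv} in mean square, for the part of the error that can be identified from the operator alone. It also reduces Gaussian convexity testing to the estimation of Hessians at random points.

Several questions remain. The best exponent in \eqref{eq:holder} lies between $1/4$ and $4/5$, and our polynomial query bounds are far from practical. The certificate concerns a test distribution, so using it along the iterates of a splitting method requires information on their law. For multimodal data, it applies to the Gaussian cloud around each clean signal, and the resulting penalty may depend on that signal.

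Finally, suppose that $0\preceq D\g\preceq\Id$ on most Gaussian samples. Theorem \ref{th:main} shows that $\g$ and $\Id-\g$ are each close to the gradient of a convex function. We do not know whether a single nonexpansive proximal operator is close to $\g$, uniformly in the dimension.

\appendix
\section{Additional results}\label{app}
Two examples delimit Theorem \ref{th:main}.

\paragraph{The example of two modes.}
Let $N=\sigma=1$, let $X=\pm a$ with equal probabilities for some $a>1$, and let $\g(y)=-\max(-1,\min(y,1))$. Then
\[
\Delta(\g)^2=\PP(|Y|<1)\le e^{-(a-1)^2/2}.
\]
A proximal operator $p$ on $\RR$ is nondecreasing, whereas $\g$ is nonincreasing and $\EE\g(Y)=0$. So $\EE[\g(Y)p(Y)]\le0$ whenever $p(Y)$ is square integrable, and
\[
d(\g)^2\ge\EE\g(Y)^2\ge1-\Delta(\g)^2.
\]
As $a\to\infty$, no bound of the form \eqref{eq:holder} holds, even with a factor polynomial in the variance of $X$.

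\paragraph{The example of a thin strip.}
Let $Y$ be standard Gaussian in $\RR^2$. Fix a smooth function $\chi$ supported in $[-1,1]$, with $\chi(0)>0$ and $|\chi|,|\chi'|,|\chi''|\le1/2$. For $0<r\le1$, let $\g=\nabla\psi$, where
\[
\psi(x_1,x_2)=\tfrac12x_2^2+r^2\chi(x_2/r)\cos x_1.
\]

\begin{proposition}
The mapping $\g$ is $2$-Lipschitz, $\Delta(\g)\le r^{5/2}$, and $d(\g)\ge cr^2$, where $c>0$ does not depend on $r$.
\end{proposition}
\begin{proof}
We have $|\partial_{11}\psi|\le r^2/2$, $|\partial_{12}\psi|\le r/2$ and $1/2\le\partial_{22}\psi\le3/2$. This gives the Lipschitz bound. It also shows that adding $r^2$ to the first diagonal entry makes $\nabla^2\psi$ positive semidefinite. No correction is needed outside the strip $|x_2|\le r$, which has probability at most $r$. Hence $\Delta(\g)\le r^{5/2}$.

Fix a nonzero smooth $\zeta\ge0$ supported in $[-1,1]$. For every convex $u$,
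\[
\int(u-\psi)(t,0)\,\zeta''(t)\,dt\ge r^2\chi(0)\int\zeta(t)\cos t\,dt.
\]
The left-hand side is unchanged when a constant is added to $u$. By the trace and Poincar\'e inequalities on $[-1,1]^2$, it is at most a constant times $\rms{\nabla u(Y)-\g(Y)}$.
\end{proof}

So the exponent of $\Delta(\g)$ in \eqref{eq:holder} cannot exceed $4/5$. Moreover, the mappings $r^{-2}\g$ have defect at most $\sqrt r$ and proximal error at least $c$, so the dependence on $L$ cannot be removed.

\end{document}
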